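\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Frequency Estimation From a Fixed Number of Linear Outputs:\\
Minimax Risk and Threshold SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complex tone of unknown gain is sampled at \(L\) points in white Gaussian noise, and only \(m\)
nonadaptive complex-linear combinations of the samples are kept. We determine the least worst-case
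mean-square frequency error over all such sketches and all estimators, when the per-sample
signal-to-noise ratio (SNR) is known to be at least \(s\). For every fixed \(m\ge2\), all
\(L\ge m\), and all \(s\ge1\), this error equals
\((sL^2)^{-1}+s^{-(2m-2)}\log^{2m-3}(2+s^{m-1}/L)\) up to factors depending only on \(m\). The
Cram\'er--Rao order is therefore reached exactly when \(s\) is at least of order
\(L^{2/(2m-3)}\log L\). For \(m\ge3\) and \(L\to\infty\), a constant multiple of this threshold
already gives the sharp value \(2/(msL^2)\), with a sketch that does not depend on \(s\). For
\(m=2\), the sharp value is reached if and only if the ratio of \(s\) to the threshold diverges.
Sample selection needs \(2m-1\) outputs to match the threshold order of \(m\) linear combinations.
The Fisher-optimal sketch of any fixed even rank at least four needs an SNR of at least order
\(L^2\log L\). The lower bound packs monotone arcs of the response in projective space, and the
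upper bounds twist embedded curves while controlling their bandwidth.
\end{abstract}

\begin{IEEEkeywords}
Frequency estimation, linear sketching, minimax risk, threshold effect, sparse arrays, analog
modulation.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{receiver} that keeps \(m\) linear combinations of \(L\) samples must use them for
two tasks. It must resolve the frequency of a tone finely, and it must decide in which part of the
band the tone lies. Fisher information measures the first ability, and noiseless identifiability is
the weakest requirement for the second. Neither determines the error at a given SNR, because an
injective response can pass arbitrarily close to itself. Noise then causes the outliers of the
threshold effect \cite{RifeBoorstyn1974,Athley2005}. This paper finds the order of the best
achievable error, and the SNR at which the two tasks stop competing.

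Our starting point is Rasooli's study of this experiment \cite{Rasooli2026}. It shows that, at every
even rank, the worst-frequency Fisher information is uniquely maximized by the samples at the two
ends of the aperture. It also shows that requiring global identification lowers the supremum of this
information at rank two and leaves it unchanged from rank three on. The latter result rests on a
density argument, which gives no margin against noise. The minimax rates in that paper are local and
concern one fixed sketch near a zero of its response.

Finite-SNR guarantees are available with more outputs. Order \(\log L\) random combinations
preserve the Cram\'er--Rao and Ziv--Zakai bounds up to an SNR loss \cite{Ramasamy2014}, and sample
selection gives nearly optimal line packings when \(m\) is about \(\sqrt L\) \cite{Mahdavifar2024}.
For a few outputs, there are optimized combiner designs \cite{Ibrahim2017}, bounds on subspace
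swaps \cite{Pakrooh2016}, and exact results for combiners tuned to the true frequency
\cite{Zhang2026}. We know of no earlier matching bounds on the risk of the best fixed sketch.

We prove three results, each for fixed \(m\).
\begin{enumerate}
\item We determine the minimax risk, optimized over the sketch, up to constant factors for all
\(L\ge m\) and \(s\ge1\). The threshold SNR has order \(L^{2/(2m-3)}\log L\).
\item We find the sharp constant as \(L\to\infty\), for odd and even ranks. From rank three on, it
is attained at a constant multiple of the threshold. At rank two, it needs an unbounded multiple.
This is a finite-SNR counterpart of the dichotomy in \cite{Rasooli2026}.
\item We show that the threshold for sample selection has order \(L^{2/(m-2)}\log L\) when
\(m\ge3\). We also show that the Fisher-optimal design of even rank \(m\ge4\) has worst-case risk at
least of order \(1/s\), as if there were no large aperture, whenever \(s\le L^2\).
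\end{enumerate}

Viewing an estimation problem as the packing of a long curve goes back to Shannon
\cite{Shannon1949}. We borrow windings on tori \cite{Vaishampayan2003}, double spirals
\cite{Hekland2009}, and guard gaps that widen from level to level
\cite{Taherzadeh2012,MaddahAli2024} from analog coding. The factor \((\log s)^{n-1}s^{-n}\) appears
there for a particular scheme with \(n\) channel uses \cite{Kleiner2010}. Thick curves on the
two-sphere are studied in \cite{Gerlach2011}, and the projective dimension count is familiar from
noncoherent communication \cite{ZhengTse2002}. A sketch adds three constraints. Its curve is closed,
it is a trigonometric polynomial of limited degree, and its components are orthonormal.
Table~\ref{tab:prior} summarizes the comparison.

\begin{table*}[t]
\caption{Nearest earlier results and what is added here.}
\label{tab:prior}
\centering
\footnotesize
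\begin{tabular}{@{}p{0.22\textwidth}p{0.35\textwidth}p{0.36\textwidth}@{}}
\toprule
Topic & Known & Added here for fixed rank\\
\midrule
Fisher design \cite{Rasooli2026}
& Exact even-rank optimum and generic identifiability from rank three.
& The global risk, and the SNR needed to realize the optimal information.\\[2pt]
Compressive estimation \cite{Ramasamy2014,Ibrahim2017,Pakrooh2016}
& Guarantees for random sketches, design methods, and threshold bounds for given sketches.
& A converse over all sketches and estimators, with matching designs.\\[2pt]
Sample selection \cite{Athley2005,Mahdavifar2024}
& Threshold approximations and packings with many sensors.
& The optimal threshold order and its gap to linear combining.\\[2pt]
Analog coding \cite{Shannon1949,Kleiner2010,MaddahAli2024}
& Distortion scaling for maps under a power constraint.
& The effect of a degree constraint, including when a logarithmic loss is unavoidable.\\
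\bottomrule
\end{tabular}
\end{table*}

\section{Experiment and Projective Separation}
Let \(\T=\R/2\pi\mathbb Z\) and
\(a_L(\omega)=(1,e^{i\omega},\ldots,e^{i(L-1)\omega})^{\mathsf T}\). A \emph{sketch} is a matrix
\(C\in\C^{m\times L}\) with \(CC^*=I_m\). The observation is
\begin{equation}
Y=\alpha Ca_L(\omega)+W,\qquad W\sim\CN(0,I_m).
\end{equation}
Any full-row-rank compression applied after white noise takes this form once its output is whitened.
Repeated snapshots with a common gain only rescale \(\alpha\). With \(|\omega-\omega'|\) denoting
circular distance, set
\begin{equation}
\begin{aligned}
\Risk(C,s)&=\inf_{\widehat\omega}\ \sup_{\omega\in\T,\ |\alpha|^2\ge s}
\mathbb E|\widehat\omega-\omega|^2,\\
\Risk_{L,m}(s)&=\inf_C\Risk(C,s).
\end{aligned}
\end{equation}

Throughout, \(m\ge2\) is fixed, \(s\ge1\), and
\begin{equation}
n=2m-2=\dim_\R\CP^{m-1}.
\end{equation}
Unless stated otherwise, the positive constants \(c,c_1,\ldots\) and those in
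\(\lesssim,\gtrsim,\asymp\) depend only on \(m\). The value of \(c\) may change between occurrences.
Averages over frequency are written \(\langle\cdot\rangle\). For nonzero \(x,y\), put
\(\Pi_x=xx^*/\|x\|^2\), and let \(d(x,y)=\|\Pi_x-\Pi_y\|_F/\sqrt2\) be the chordal distance. The
distance from \(x\) to the line \(\C y\) is \(\|x\|d(x,y)\).

\subsection{Separation Gives Small Risk}
Call a nowhere-zero trigonometric polynomial \(h:\T\to\C^m\) \emph{feasible} if its degree is at
most \((L-1)/2\) and \(\langle hh^*\rangle\preceq I_m\). Its coefficient matrix, padded to \(L\)
columns, is a contraction. By the singular value decomposition it equals \(GC\), where \(C\) is a
sketch and \(\|G\|\le1\). The receiver can therefore form
\begin{equation}
Z=GY=\widetilde\alpha h(\omega)+GW,\qquad|\widetilde\alpha|=|\alpha|.
\label{eq:Z}
\end{equation}
Let \(\widehat\omega\) be the smallest minimizer in \([0,2\pi)\) of the distance from \(Z\) to
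\(\C h(\cdot)\). Define \(\Delta(\omega,\omega')=\|h(\omega)\|\,d(h(\omega),h(\omega'))\). The
triangle inequality gives
\begin{equation}
\sqrt s\,\Delta(\omega,\widehat\omega)\le2\|W\|.
\label{eq:basic}
\end{equation}
We have \(\mathbb P(\|W\|\ge x)\le2^me^{-x^2/2}\). Hence, if
\(\Delta(\omega,\omega')\ge\min\{\kappa|\omega-\omega'|,\delta\}\) for all pairs, then
\begin{equation}
\Risk(C,s)\le\frac{4m}{s\kappa^2}+2^m\pi^2e^{-s\delta^2/8}.
\label{eq:upper}
\end{equation}
The same bounds hold for \(h=Ca_L\) whenever this response has no zero.

\subsection{Small Risk Forces Separation}
For an arbitrary sketch, put \(\mu=(L-1)/2\) and \(h(\omega)=e^{-i\mu\omega}Ca_L(\omega)\). By
Parseval's identity, \(\langle\|h\|^2\rangle=m\) and \(\langle\|h'\|^2\rangle\le m\mu^2\).

For \(0<w\le1\), let \(\varpi_w(x)=w^{-1}\cos^2(\pi x/2w)\) on \([-w,w]\). Fix real \(\omega_0\) and
\(\lambda\), and consider the submodel with mean \(\sqrt s\,e^{i\lambda\omega}h(\omega)\) on
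\([\omega_0-w,\omega_0+w]\). Projecting an estimate onto this arc cannot increase the loss, since
the arc is shorter than \(2\pi/3\). The van Trees inequality gives
\begin{equation}
\frac1{\Risk(C,s)}\le2s\!\int\!\varpi_w(\omega-\omega_0)\|h'+i\lambda h\|^2d\omega
+\frac{\pi^2}{w^2}.
\label{eq:localvt}
\end{equation}
Taking \(w=1\) and \(\lambda=0\), and averaging over \(\omega_0\), yields
\begin{equation}
\Risk_{L,m}(s)\ge\frac1{ms(L-1)^2/2+\pi^2}.
\label{eq:vt}
\end{equation}

The set \(\mathcal G=\{\omega\in\T:0<\|h(\omega)\|^2\le2m\}\) has length at least \(\pi\). Let
\(\eps^2=\Risk(C,s)\). For distinct \(\omega,\omega'\in\mathcal G\), we claim that
\begin{equation}
d(h(\omega),h(\omega'))^2\ge\frac1{2ms}\log\frac{|\omega-\omega'|}{4\eps}.
\label{eq:necessary}
\end{equation}
Choose admissible gains so that both means have norm \(\sqrt{2ms}\) and their inner product is
nonnegative. The Kullback--Leibler divergence is the squared distance between the means, which is at
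most \(4msd^2\). Put \(t=|\omega-\omega'|\). An estimator with risk at most \(\eps_1^2\) errs by
\(t/2\) or more with probability at most \(4\eps_1^2/t^2\) under either law. The
Bretagnolle--Huber inequality then gives \(8\eps_1^2/t^2\ge\frac12e^{-4msd^2}\). Letting
\(\eps_1\downarrow\eps\) proves \eqref{eq:necessary}.

\section{The Minimax Law}
\subsection{Where the Logarithm Comes From}
The following count explains the result and is not used in the proofs. In noise units, the available
projective space has diameter of order \(\sqrt s\). An error \(\eps\) requires a response curve of
length \(1/\eps\). The degree constraint allows only \(O(L)\) turns, so a typical stretch between
turns has length at least \(\ell=1/(L\eps)\). Confusing two stretches multiplies the error by
\(\ell\) or more, so they must be \(\sqrt{\log\ell}\) apart. Comparing volumes suggests
\(\eps^{-1}(\log\ell)^{(n-1)/2}\lesssim s^{n/2}\). This constraint and \eqref{eq:vt} turn out to be
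the only ones.

\begin{theorem}[Minimax law]\label{thm:law}
For every fixed \(m\ge2\), all \(L\ge m\), and all \(s\ge1\),
\begin{equation}
\Risk_{L,m}(s)\asymp\frac1{sL^2}+
\frac{\log^{2m-3}\!\big(2+s^{m-1}/L\big)}{s^{2m-2}}.
\label{eq:law}
\end{equation}
\end{theorem}

\emph{Outline of the proof.}
The lower bound combines \eqref{eq:vt} with Supplementary Lemma~\ref{lem:dim}. That lemma cuts the
response into \(O(L)\) monotone arcs and packs points along them. Two constructions give the upper
bound. Proposition~\ref{prop:eff} winds one curve through finitely many toroidal shells, and it
suffices when the logarithm in \eqref{eq:law} is comparable to \(\log s\). For larger apertures,
Lemma~\ref{lem:multi} places many small shells along a Hilbert cycle with widening gaps.
Section~\ref{sec:largeL} combines the two.

\begin{corollary}[Threshold]\label{cor:thr}
Fix \(m\ge2\), let \(L\to\infty\) with \(s=s(L)\ge1\), and put
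\begin{equation}
s_*=L^{2/(2m-3)}\log L.
\end{equation}
Then \(\Risk_{L,m}(s)=O(1/(sL^2))\) if and only if \(\liminf s/s_*>0\).
\end{corollary}

To see this, suppose for some \(p\ge2\) that
\begin{equation}
s^{-p}\log^{p-1}(2+s^{p/2}/L)=O(1/(sL^2)).
\label{eq:pthreshold}
\end{equation}
Then \(s^{p-1}\) is at least of order \(L^2\), so the logarithm is at least of order \(\log L\).
Substituting back shows that \(s\) is at least of order \(L^{2/(p-1)}\log L\). Conversely, such an
\(s\) satisfies \((\log s/s)^{p-1}=O(L^{-2})\), which implies \eqref{eq:pthreshold}. The corollary
is the case \(p=n\).

\section{Efficiency at the Threshold}
By \eqref{eq:vt}, no sketch has risk below \((1-o(1))\,2/(msL^2)\) as \(L\to\infty\). To approach
this value, a response must move at almost the largest speed that the aperture permits. It must also
stay away from itself.

\begin{theorem}[Sharp constant]\label{thm:sharp}
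Let \(L\to\infty\).
\begin{enumerate}
\item[(i)] For each fixed \(m\ge3\), there are a constant \(c_m\) and sketches \(C_L\), independent
of \(s\), such that uniformly in \(s\ge c_ms_*\),
\begin{equation}
\Risk(C_L,s)\sim\Risk_{L,m}(s)\sim\frac2{msL^2}.
\end{equation}
\item[(ii)] For \(m=2\) and \(s=s(L)\ge1\), the relation \(\Risk_{L,2}(s)\sim1/(sL^2)\) holds if and
only if \(s/(L^2\log L)\to\infty\).
\end{enumerate}
\end{theorem}

\emph{Outline of the proof.}
Efficient responses run close to geodesics. For \(m\ge3\), closed geodesics foliate an open subset
of \(\CP^{m-1}\), so a fixed volume can be filled at no first-order cost in information
(Lemma~\ref{lem:shells}). Weighting finitely many such regions makes the outputs orthonormal, at odd
ranks as well. The connections between regions are traversed slowly and with large amplitude. They
occupy so little of the frequency circle that their energy is negligible. At rank two, any two great
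circles meet. Almost all of an efficient response must then stay in a band of vanishing area
(Lemma~\ref{lem:two}). Lemma~\ref{lem:risk} proves the achievability statements.

The construction also gives the first-order value of the Fisher design problem at odd ranks, which
is left open in \cite{Rasooli2026}. Put \(S_L=L(L^2-1)/12\) and
\begin{equation}
\Gamma_{L,m}=\frac1{S_L}\sup_C\ \inf_{\omega\in\T,\ \lambda\in\C}
\|C(a_L'(\omega)-\lambda a_L(\omega))\|^2.
\end{equation}

\begin{corollary}
For every fixed \(m\ge2\), \(\Gamma_{L,m}\sim3m/L\) as \(L\to\infty\).
\end{corollary}

The upper bound follows from \(\langle\|h'\|^2\rangle\le m\mu^2\). The lower bound is
Proposition~\ref{prop:eff}(b), since the contraction \(G\) in \eqref{eq:Z} cannot increase the
infimum.

\section{Sample Selection and Output Rank}
A \emph{coordinate sketch} retains \(m\) of the \(L\) samples. In array processing it is a sparse
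array. For \(m=2k\), the \emph{edge sketch} \(Q\) retains the first \(k\) and the last \(k\)
samples. Its row space is the unique maximizer in \(\Gamma_{L,m}\) \cite[Thm.~4]{Rasooli2026}.

\begin{theorem}[Cost of selection]\label{thm:coord}
Fix \(m\), and let \(L\to\infty\) with \(s=s(L)\ge1\).
\begin{enumerate}
\item[(i)] For \(m\ge3\), coordinate sketches can attain risk \(O(1/(sL^2))\) if and only if
\(\liminf s/(L^{2/(m-2)}\log L)>0\). For \(m=2\), their risk is \(\gtrsim1/s\).
\item[(ii)] For even \(m\ge4\), \(\Risk(Q,s)\gtrsim1/s\) when \(s\le L^2\). Moreover,
\(\Risk(Q,s)=O(1/(sL^2))\) requires \(\liminf s/(L^2\log L)>0\).
\end{enumerate}
\end{theorem}

The outputs of a coordinate sketch have equal moduli, so its response lies on a fixed torus of
dimension \(m-1\) in \(\CP^{m-1}\). Lemma~\ref{lem:dim} with \(p=m-1\) and the discussion of
\eqref{eq:pthreshold} give the lower bounds in (i).

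For sufficiency, use the classical geometric baselines \(0,1,K,\ldots,K^{m-2}\), with
\begin{equation}
K=\Big\lfloor\min\big\{(L-1)^{1/(m-2)},(c_1s/\log s)^{1/2}\big\}\Big\rfloor.
\end{equation}
Suppose two responses are at distance \(D<c/K\), and their frequencies differ by \(t\in[0,\pi]\).
Each \(K^jt\) is then within \(O(D)\) of \(2\pi\mathbb Z\). Induction on \(j\) gives
\(K^jt\lesssim D\). Hence \eqref{eq:upper} holds with \(\kappa\asymp K^{m-2}\) and
\(\delta\asymp1/K\). Under the stated SNR condition, \(K^{m-2}\) has order \(L\). For small \(c_1\),
the exponential term is \(O(s^{1-m})=O(1/(sL^2))\).

For (ii), let \(t_j=2\pi j/(L-k)\le\pi\). At frequency \(t_j\), the two blocks of \(Qa_L\) coincide,
so \(d(Qa_L(0),Qa_L(t_j))\lesssim t_j\). By \eqref{eq:necessary},
\begin{equation}
\Risk(Q,s)\ge\frac{t_j^2}{16}e^{-cst_j^2}.
\end{equation}
If \(s\le L^2\), choose \(t_j\asymp s^{-1/2}\). If \(s>L^2\), choose \(j=1\). Risk
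\(O(1/(sL^2))\) then forces \(e^{-cs/L^2}=O(1/s)\), which proves (ii).

\begin{table}[t]
\caption{Order of the SNR needed for risk \(O(1/(sL^2))\).}
\label{tab:rank}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}llll@{}}
\toprule
Rank & Best sketch & Best selection & Edge sketch\\
\midrule
\(2\) & \(L^2\log L\) & never & never\\
\(3\) & \(L^{2/3}\log L\) & \(L^2\log L\) & ---\\
\(4\) & \(L^{2/5}\log L\) & \(L\log L\) & \(\gtrsim L^2\log L\)\\
Even \(m\ge4\) & \(L^{2/(2m-3)}\log L\) & \(L^{2/(m-2)}\log L\) & \(\gtrsim L^2\log L\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limits}
Table~\ref{tab:rank} shows that Fisher information alone is a poor guide to sketch design. At rank
four and \(s=L\), the Fisher-optimal sketch identifies the frequency without noise, yet its risk is
at least of order \(L^{-1}\). The sketch of Theorem~\ref{thm:sharp} has the same worst-frequency
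information to first order, and its risk is asymptotic to \(1/(2L^3)\). Linear combining helps
because it can vary the relative amplitudes of the outputs as well as their phases. In threshold
order, \(m\) combinations are worth \(2m-1\) selected samples.

The constants are not uniform in \(m\), and we do not determine the best \(c_m\). Below the
threshold, our sketches depend on \(s\). The gain is bounded only from below, and the lower bounds
use this freedom. The upper bounds remain valid for any smaller gain class. The sketches have
unrestricted complex weights, and we make no claim about their performance at moderate \(L\).
Growing rank, constant-modulus weights, and several tones remain open.

\section{Conclusion}
At fixed output rank, the best worst-case frequency error is the sum of a Cram\'er--Rao term and a
projective packing term, up to constants. The two balance at an SNR of order
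\(L^{2/(2m-3)}\log L\). With three or more outputs, a constant multiple of that SNR gives full
asymptotic efficiency. With two outputs, the multiple must diverge.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\Roman{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

\emph{Standard results used.}
For probability laws \(P,P'\) and an event \(A\), the Bretagnolle--Huber inequality is
\(P(A)+P'(A^c)\ge\frac12e^{-\operatorname{KL}(P\|P')}\) \cite{Tsybakov2009}.

The van Trees inequality applies to a regular scalar model and an absolutely continuous prior that
vanishes at the ends of an interval. It bounds the reciprocal of the Bayes quadratic risk by the
prior mean of the Fisher information plus the Fisher information of the prior \cite{GillLevit1995}.

For \(f\in C^2(\T)\) and \(N\ge1\), a de la Vall\'ee Poussin mean \(f_N\) of degree at most \(N\)
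satisfies \(\|(f-f_N)^{(j)}\|_\infty\lesssim N^{j-2}\|f''\|_\infty\) for \(j=0,1\)
\cite{Zygmund2002}.

In dimension at least three, finitely many smooth arcs with disjoint embedded ends can be perturbed,
away from the ends, into disjoint embedded arcs \cite{Hirsch1976}.

The Hilbert order of \(\{0,\ldots,2^J-1\}^n\) is a nearest-neighbor Hamiltonian path. It visits each
dyadic subcube in one stretch, and its endpoints are adjacent corners of the whole cube
\cite{Butz1971}.

\section{The Packing Bound}

\begin{lemma}[Dimension bound]\label{lem:dim}
Suppose the lines spanned by the nonzero responses of \(C\) lie in a fixed compact submanifold of
\(\CP^{m-1}\) of dimension \(p\ge1\). With a constant depending on that submanifold,
\begin{equation}
\Risk(C,s)\gtrsim s^{-p}\log^{p-1}(2+s^{p/2}/L).
\end{equation}
\end{lemma}

\begin{proof}
Let \(\eps^2=\Risk(C,s)\). For \(\delta\le1\), a \(\delta\)-separated subset of the submanifold has
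\(O(\delta^{-p})\) points. The set \(\mathcal G\) contains at least \(\pi/(16\eps)\) frequencies at
mutual distance \(8\eps\) or more. By \eqref{eq:necessary}, their responses are
\(c/\sqrt s\)-separated. Thus \(\eps\gtrsim s^{-p/2}\).

Now suppose that \(\ell=1/(L\eps)\) exceeds a large constant. The real and imaginary parts of the
entries of \(\Pi_{h(\omega)}\) are ratios of real trigonometric polynomials of degree less than
\(L\). Each is constant or has at most \(4L\) critical points. The functions \(\|h\|^2\) and
\(\|h\|^2-2m\) have at most \(2L\) zeros each. Apart from finitely many points, \(\mathcal G\) is
therefore a disjoint union of \(O(L)\) open arcs, on each of which all these entries are monotone.

Discard the arcs shorter than \(c/L\), with \(c\) so small that their total length is at most
\(\pi/2\). Keep the middle thirds of the others. These have total length at least \(\pi/6\) and
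mutual distances \(\gtrsim1/L\). Put \(N=\lceil\sqrt{\log\ell}\,\rceil\), and mark points at spacing
\(8N\eps\) along each middle third. This gives \(\gtrsim1/(N\eps)\) marks, and in particular at
least two.

For marks on different arcs, \eqref{eq:necessary} gives \(d\gtrsim N/\sqrt s\). Marks on the same
arc are separated by at least \(N\) steps of length \(8\eps\). By \eqref{eq:necessary}, each step
changes the real and imaginary parts of the entries by \(\gtrsim1/\sqrt s\) in \(\ell^1\) norm.
Monotonicity makes these changes add. So again \(d\gtrsim N/\sqrt s\), and packing gives
\(1/(N\eps)\lesssim(\sqrt s/N)^p\).

Put \(y=\eps s^{p/2}\) and \(x=s^{p/2}/L\), so that \(\ell=x/y\). For every value of \(\ell\), we
have shown that
\begin{equation}
y\gtrsim\log^{(p-1)/2}(2+x/y).
\end{equation}
If \(y\le\sqrt x\), then \(\log(2+x/y)\ge\frac12\log(2+x)\). Otherwise
\(y\gtrsim\max\{1,\sqrt x\}\). In both cases \(y\gtrsim\log^{(p-1)/2}(2+x)\).
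\end{proof}

\section{Twisting an Embedded Curve}
A \emph{shell} in an \(n\)-dimensional Riemannian manifold is a smooth embedding \(\Psi\) of
\(\T^{n-1}\times[-3,3]\), with coordinates \((\phi,r)\). An embedded curve \emph{threads} the shell
if it meets it in exactly the two \emph{strands} \(\{\phi_0\}\times[-3,3]\), where \(\phi_0=0\) or
\(\phi_0=(\pi,0,\ldots,0)\).

Every ball in \(\R^j\) contains a shell. Start with an interval in \(\R\). To pass from \(j\) to
\(j+1\), move the shell into an open half-space and revolve it about the boundary of that
half-space.

In a connected manifold of dimension at least three, any finite family of disjoint shells is
threaded by one smooth embedded closed curve. To see this, form a graph with one vertex for each
component of the complement of the shells and one edge for each strand. This is well defined because
each boundary torus is connected. The graph is connected and its edges come in parallel pairs, so it
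has an Eulerian circuit. Join successive strands by arcs inside the components, in general position.
Opening the circuit gives in the same way a threading arc with prescribed ends in one component.

Fix a compact smooth embedded curve \(\gamma_0\), closed or not, that threads finitely many disjoint
shells. Give it a regular parameter \(\varrho\) with \(|dr/d\varrho|=1\) on the strands. Let
\(K\ge2\) be an integer. For each shell choose an integer \(k\asymp K^{n-1}\), and put
\begin{equation}
\mathbf k=(K,K^2,\ldots,K^{n-2},k),\qquad T=2\pi k.
\end{equation}
For \(n=2\), this means \(\mathbf k=(k)\). Choose a common \(\Lambda\ge1\) that is at most every
\(T\).

Fix a smooth nondecreasing \(b:\R\to[0,1]\) with \(b(x)=0\) for \(x\le0\) and \(b(x)+b(1-x)=1\).
For \(0\le\tau\le T+\Lambda\), define
\begin{equation}
\begin{aligned}
q(\tau)&=b(\tau/\Lambda)-b((\tau-T)/\Lambda),\\
\dot\psi&=q,\qquad\dot r=q/T+(1-q)/\Lambda,
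\end{aligned}
\label{eq:clock}
\end{equation}
with \(\psi(0)=0\) and \(r(0)=-1\). Since \(\int q=T\), the final values are \(\psi=2\pi k\) and
\(r=1\). Replace the part \(|r|\le1\) of each strand by
\begin{equation}
\tau\mapsto\Psi\big(\phi_0+\mathbf k\,\psi(\tau)/k,\ r(\tau)\big),
\end{equation}
run backward if \(\gamma_0\) crosses that strand in the direction of decreasing \(r\). Traverse the
rest of \(\gamma_0\) with \(\dot\varrho=1/\Lambda\), and set \(q=0\) there. The resulting
\emph{twisted curve} \(\gamma\) is smooth. Its \(\tau\)-derivatives of each positive order are
bounded independently of \(K\) and \(\Lambda\).

\begin{lemma}[Separation after twisting]\label{lem:twist}
With a constant independent of \(K\) and \(\Lambda\),
\begin{equation}
\operatorname{dist}(\gamma(\tau),\gamma(\tau'))\gtrsim
\min\Big\{\frac1K,\ \int_{[\tau,\tau']}\Big(q+\frac1\Lambda\Big)\Big\}.
\end{equation}
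For a closed curve, the smaller of the two possible integrals is meant.
\end{lemma}

\begin{proof}
Assume that the distance \(D\) is less than \(c/K\), with \(c\) small. Suppose first that one point
lies in the part \(|r|\le2\) of a shell. Then both lie in that shell, and their coordinates differ
by \(O(D)\).

On both strands, \(\chi=\psi/k\) is the same function of \(r\). By \eqref{eq:clock},
\(0\le d\chi/dr\le2\pi\). Hence the difference \(\chi_*\) between the two values of \(\chi\) is
\(O(D)\). Let \(k_1,\ldots,k_{n-1}\) be the entries of \(\mathbf k\). Then
\(k_1|\chi_*|\lesssim KD\) is small. Points on different strands would differ by nearly \(\pi\) in
their first angle, so both points are on one strand. The first angle now gives
\(k_1|\chi_*|\lesssim D\).

If \(k_j|\chi_*|\lesssim D\), then \(k_{j+1}|\chi_*|\lesssim KD\) is smaller than \(\pi\). Angle
\(j+1\) improves this bound to \(k_{j+1}|\chi_*|\lesssim D\). By induction, the values of \(\psi\)
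differ by \(O(D)\). The claim follows from \(q+1/\Lambda\le2\dot\psi+\dot r\).

In the remaining case, both points lie on the fixed embedded curve \(\gamma_0\), outside all the
sets \(|r|\le2\). They are joined on \(\gamma_0\) by an arc of \(\varrho\)-length \(O(D)\). This arc
misses the sets \(|r|\le1\), so the integral equals its \(\varrho\)-length.
\end{proof}

\section{Efficient Sketches}
Write \(\phi=(\phi',\varphi)\), where \(\varphi\) is the last angle. We use shells \(\Psi=[H]\) in
\(\CP^{m-1}\) with
\begin{equation}
H=x(\phi',r)e^{i\varphi/2}+y(\phi',r)e^{-i\varphi/2},
\label{eq:carrier}
\end{equation}
where \(x\perp y\) and \(\|x\|^2+\|y\|^2=1\). The \emph{covariance} of such a shell is the average
of \(HH^*\) over \(\T^{n-1}\times[-\frac12,\frac12]\).

\begin{lemma}[Geodesic shells]\label{lem:shells}
For \(m\ge3\), there are finitely many disjoint shells of the form \eqref{eq:carrier} with
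\(\|x\|\|y\|=1/2\), whose covariances \(\Sigma_j\) satisfy \(\sum_jw_j\Sigma_j=I_m/m\) for some
positive weights with sum one. For \(m=2\) and any small \(\eta>0\), there is a single such shell
with covariance \(I_2/2\) and \(\|x\|\|y\|=\frac12\cos(2\eta r)\). In both cases, a smooth embedded
closed curve threads the shells.
\end{lemma}

\begin{proof}
For \(m=2\), take \(x=\cos(\pi/4+\eta r)e_1\) and \(y=\sin(\pi/4+\eta r)e_2\). The real projective
line threads this shell.

Let \(m\ge3\). For an orthonormal basis \(e_1,\ldots,e_m\), put
\begin{equation}
H_\pm(\varphi)=(e_1e^{i\varphi/2}\pm e_2e^{-i\varphi/2})/\sqrt2.
\end{equation}
Let \(z=(z_1,z_2,z_3)\), with \(z_1\in\C\), \(z_2\in\R\), and
\(z_3\in\operatorname{span}_\C\{e_4,\ldots,e_m\}\). This is a real space of dimension \(n-1\). Let
\(X_z\) be the skew-Hermitian matrix with zero lower-right block of size \(m-2\) and
\begin{equation}
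X_ze_1=z_1e_2+z_1e_3+z_3,\qquad X_ze_2=-\bar z_1e_1+z_2e_3.
\end{equation}
Consider the map \((\varphi,z)\mapsto[e^{X_z}H_+(\varphi)]\). Its differential at \((\varphi,0)\)
sends a tangent vector \((t,z)\) to
\begin{equation}
\Big(\frac{it}2-\re(z_1e^{i\varphi})\Big)H_-
+\frac{(z_1e^{i\varphi}+z_2)e_3+e^{i\varphi}z_3}{\sqrt2\,e^{i\varphi/2}}
\end{equation}
modulo \(\C H_+\). If this vanishes, then \(t=0\) and \(z_3=0\). Moreover,
\(z_1e^{i\varphi}=-z_2\) is real and has zero real part, so \(z=0\).

The map is thus a local diffeomorphism along the embedded circle \(z=0\). It therefore embeds the
product of \(\T\) with a small ball. Restricting \(z\) to a shell in that ball gives a shell of the
form \eqref{eq:carrier}, with \(x=e^{X_z}e_1/\sqrt2\) and \(y=e^{X_z}e_2/\sqrt2\). As the ball
shrinks, this shell approaches the circle \([H_+]\). Its covariance tends to \(P/2\), where \(P\)
projects onto \(\operatorname{span}\{e_1,e_2\}\).

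Diagonalization shows that the convex hull of all the matrices \(P/2\) is
\(\{\Sigma:0\preceq\Sigma\preceq I/2,\ \tr\Sigma=1\}\). Because \(m\ge3\), the matrix \(I/m\) is
interior to this set among Hermitian matrices of trace one. It is then interior to the hull of
finitely many \(P_j/2\), and this property survives small perturbations.

The unitary group acts transitively on \(\CP^{m-1}\), and \(n>2\). By Sard's theorem, small unitary
changes of the bases make the corresponding circles disjoint. Take a sufficiently thin shell around
each. An interior point of a polytope is a convex combination of all its generating points with
positive weights. The threading curve exists by the preceding section.
\end{proof}

For a response \(h\), write \(\Pi(\omega)=\Pi_{h(\omega)}\) and \(\sigma=\|\Pi'\|_F/\sqrt2\). Then
\(\|h\|^2\sigma^2=\inf_\lambda\|h'-\lambda h\|^2\).

\begin{proposition}[Efficient response]\label{prop:eff}
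Put \(K=\lfloor L^{1/(n-1)}\rfloor\) and \(\Lambda=K^{1/6}\). For \(m\ge3\) and all large \(L\),
there is a feasible \(h\) such that, uniformly in frequency,
\begin{enumerate}
\item[(a)] \(\|h\|\gtrsim1\) and \(\Delta(\omega,\omega')\gtrsim\min\{L|\omega-\omega'|,1/K\}\);
\item[(b)] \(\|h\|^2\sigma^2\ge(1-o(1))mL^2/4\);
\item[(c)] \(\sigma\gtrsim L/\Lambda\), and \(\|\Pi^{(j)}\|\lesssim L^j\) for \(j\le3\).
\end{enumerate}
For \(m=2\) and each small fixed \(\eta>0\), the same holds with constants depending on \(\eta\) and
an extra factor \(\cos^2(2\eta)\) in (b).
\end{proposition}

\begin{proof}
\emph{Construction.}
Twist the curve of Lemma~\ref{lem:shells}. In shell \(j\), use an even integer
\begin{equation}
k=\tfrac12w_jL(1-\Lambda^{-1/4})+O(1).
\end{equation}
Each shell has two strands, so the period is \(2\pi\nu\), where
\begin{equation}
\nu=L(1-\Lambda^{-1/4})+O(\Lambda).
\end{equation}
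Fix a smooth unit-vector lift of the untwisted curve that equals \eqref{eq:carrier} on the strands.
Such a lift exists because the phases can be interpolated along the connecting arcs. Since each
\(k\) is even, \eqref{eq:carrier} continues it to a smooth periodic unit lift \(H(\tau)\) of the
twisted curve.

Call the union of the intervals \([\Lambda,T]\) in \eqref{eq:clock} the \emph{bulk}. There \(q=1\),
and the complement has total duration \(O(\Lambda)\). Choose a smooth amplitude
\(A(\tau)\in[1,\Lambda^2]\) with \(|A^{(j)}|\lesssim_j\Lambda^{2-j}\). Let it equal \(\Lambda^2\)
within time \(\Lambda\) of the complement of the bulk, and equal \(1\) beyond time \(2\Lambda\) from
it. Define
\begin{equation}
f(\omega)=\sqrt m\,A(\nu\omega)H(\nu\omega).
\end{equation}
We verify (a)--(c) for \(f\), and then make it feasible.

\emph{Separation and information.}
If \(A(\tau)=\Lambda^2\), use the lower bound \(|\tau-\tau'|/\Lambda\) for the integral in
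Lemma~\ref{lem:twist}. Otherwise \(q=1\) within unit time of \(\tau\), and the integral is at least
\(\min\{1,|\tau-\tau'|\}\). This proves (a). Letting \(\tau'\to\tau\) in the same lemma gives
\(\sigma\gtrsim L/\Lambda\). The derivatives of \(H\) are bounded, which completes (c).

Where \(A=\Lambda^2\), we have \(\|f\|\sigma\gtrsim\Lambda L\), so (b) holds. All other times are in
the bulk. There \(\dot\varphi=\pm1\), while \(\dot\phi'\) and \(\dot r\) are \(O(1/K)\). By
\eqref{eq:carrier} and \(x\perp y\), the projective speed in \(\tau\) is \(\|x\|\|y\|+O(1/K)\).
Since \(A\ge1\) and \(\nu\sim L\), this proves (b).

\emph{Covariance.}
The times at which \(A\ne1\) contribute \(O(\Lambda^5/L)=o(1)\) to \(\langle ff^*\rangle\). On each
bulk interval, the coordinates are affine in time, and \(r\) runs through \([-\frac12,\frac12]\) up
to an error \(o(1)\). For each nonzero integer vector \(\mathbf p\), we have
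\(|\mathbf p\cdot\mathbf k|\to\infty\), because the entries of \(\mathbf k\) grow at distinct rates.

By the Riemann--Lebesgue lemma, every nonconstant torus character, multiplied by a continuous
function of \(r\), has average tending to zero. Uniform approximation then shows that the average of
\(HH^*\) on the interval tends to \(\Sigma_j\). Shell \(j\) occupies a fraction \(w_j+o(1)\) of the
period. Hence \(\langle ff^*\rangle\to I_m\).

\emph{Bandwidth.}
Use a fixed partition of unity on the untwisted curve that isolates the strands. It writes \(f\) as
a bounded number of terms \(B(\tau)e^{i\theta(\tau)}\), with \(\theta=0\) or \(\theta=\pm\psi/2\).
Since \(\Lambda\le K\), these satisfy
\begin{equation}
\|B^{(j)}\|\lesssim_j\Lambda^{2-j},\quad|\dot\theta|\le\tfrac12,\quad
|\theta^{(j+1)}|\lesssim_j\Lambda^{-j}.
\end{equation}
Let \(l\) be an integer with \(|l|>(L-1)/2\), and put \(\zeta=l/\nu\). The choice of \(\nu\) gives
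\(|\zeta-\dot\theta|\gtrsim|\zeta|\Lambda^{-1/4}\). The \(j\)th derivative of
\(1/(\zeta-\dot\theta)\) is therefore \(O_j(|\zeta|^{-1}\Lambda^{1/4-3j/4})\). Integrating by parts
\(j\) times bounds the \(l\)th Fourier coefficient of \(f\) by
\begin{equation}
O_j\big(\Lambda^{2-j/2}|\zeta|^{-j}\big).
\end{equation}
Here \(j\) is arbitrary and \(\Lambda\) is comparable to a positive power of \(L\). Deleting all
these coefficients thus changes \(f\) by \(O(L^{-a})\) in \(C^3\), for every fixed \(a\).

Since \(\|f\|\ge1\), the same is true of its projector. Chordal distances change by
\(O(L^{-a}|\omega-\omega'|)\). This is negligible, because Lemma~\ref{lem:twist} bounds them below
by \(c|\omega-\omega'|/K\). Thus (a)--(c) persist after truncation. Division by a scalar \(1+o(1)\)
makes the truncated function feasible.
\end{proof}

\begin{lemma}[Risk of the efficient response]\label{lem:risk}
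Let \(h\) be as in Proposition~\ref{prop:eff}. There is a constant \(c_2\) such that, uniformly in
\(s\ge c_2K^2\log L\), the minimum-distance estimator has risk at most \((1+o(1))\,2/(msL^2)\). For
\(m=2\), the constant \(c_2\) depends on \(\eta\), and the bound is divided by \(\cos^2(2\eta)\).
\end{lemma}

\begin{proof}
Consider the event \(\|W\|<c\sqrt s/K\), with \(c\) small. By \eqref{eq:basic} and (a), the signed
error \(t\) satisfies \(|t|\lesssim\|W\|/(\sqrt sL)\) on this event. At the true frequency, put
\begin{equation}
u=\frac h{\|h\|},\quad g=\frac{(I-\Pi)h'}{\|h\|},\quad\xi=\frac{GW}{\widetilde\alpha\|h\|}.
\end{equation}
Then \(\|g\|=\sigma\), \(g\perp u\), \(\Pi'=gu^*+ug^*\), and \(u^*\Pi''u=-2\sigma^2\). Also
\(\|\xi\|\lesssim\|W\|/\sqrt s\lesssim1\).

The estimate maximizes \((u+\xi)^*\Pi(\cdot)(u+\xi)\) on the circle, so the derivative vanishes at
\(\omega+t\). Taylor's formula and (c) give
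\begin{equation}
\begin{aligned}
0={}&2\re(g^*\xi)-2\sigma^2t\\
&+O\big(L\|\xi\|^2+L^2\|\xi\||t|+L^3t^2\big).
\end{aligned}
\end{equation}
Since \(\sigma\gtrsim L/\Lambda\), it follows that
\begin{equation}
t=\frac{\re(g^*\xi)}{\sigma^2}+O\Big(\frac{\Lambda^2\|W\|^2}{sL}\Big).
\end{equation}
The first term has second moment at most \(1/(2s\|h\|^2\sigma^2)\), which (b) bounds as required.
The remainder has second moment \(o(1/(sL^2))\), because \(\Lambda^4/s\to0\).

Put \(x=s/K^2\ge c_2\log L\). The complementary event contributes \(O(e^{-cx})\) to the risk. For
large \(c_2\), we have \(sL^2e^{-cx}\le L^4xe^{-cx}\to0\) uniformly. All these bounds hold for every
\(|\alpha|^2\ge s\).
\end{proof}

Together with \eqref{eq:vt}, this proves Theorem~\ref{thm:sharp}(i). If \(m=2\) and
\(s/(L^2\log L)\to\infty\), the lemma applies eventually for every fixed \(\eta\). Letting
\(\eta\downarrow0\) proves sufficiency in Theorem~\ref{thm:sharp}(ii).

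\section{Large Apertures}\label{sec:largeL}

\begin{lemma}[Multiscale curve]\label{lem:multi}
For integers \(K\ge2\) and \(J\ge1\), there is a smooth closed curve \(\gamma\) in \(\R^n\) of
period \(\mathcal T\asymp2^{nJ}K^{n-1}\), with \(\|\gamma\|\lesssim2^J\) and
\(\|\ddot\gamma\|\lesssim1\), that has the following property. If
\(D=\|\gamma(\tau)-\gamma(\tau')\|\) and \(|\tau-\tau'|\) is the circular time difference, then
\begin{equation}
D\gtrsim\min\{|\tau-\tau'|,1/K\},\qquad|\tau-\tau'|\lesssim K^{n-1}2^{nD}.
\label{eq:multi}
\end{equation}
\end{lemma}

\begin{proof}
\emph{A polygon with widening gaps.}
The endpoints of the Hilbert path lie on a common face of the cube. We may take it to be the face
where one coordinate is zero. Reflect the path by \(i\mapsto-1-i\) in that coordinate, and join the
two copies. The resulting cycle visits every dyadic subcube of side \(2^l\), \(l\le J\), in one
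stretch.

In every coordinate, widen the gap between indices \(i-1\) and \(i\) to length \(1+v(i)\), where
\(v(i)=\max\{l\le J:2^l\mid i\}\). This gives a self-avoiding closed lattice polygon of diameter
\(O(2^J)\). An edge with \(v\ge j\) leaves a subcube of side \(2^j\). A subcube of side \(2^l\)
therefore contains at most \(2^{n(l-j)}\) such edges. Summing over \(j\) shows that its part of the
polygon has length \(O(2^{nl})\). In the same way, the total length is \(\asymp2^{nJ}\).

We claim that polygon points \(x,x'\) with \(\|x-x'\|_\infty\le l\), where \(l\ge1\) is an integer,
are joined by a polygon arc of length \(O(2^{nl})\). This is clear for \(l\ge J\). For \(l<J\), call
a gap \emph{wide} if \(v\ge l\). Wide gaps have length at least \(l+1\). They separate the boxes
spanned by the subcubes of side \(2^l\). At most one edge joins two given boxes, since the cycle
visits each box once and there are more than two boxes.

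Suppose that \(x\) is interior to an edge crossing a wide gap. If \(x'\) lies in the same open gap,
its edge joins the same two boxes, since otherwise a wide gap in another coordinate would separate
the points. The two edges then coincide, and the claim holds. If not, slide \(x\) toward \(x'\) to
the end of its edge. This uses length at most \(l\) and does not increase \(\|x-x'\|_\infty\). Treat
\(x'\) in the same way. Both points now lie in boxes and are within distance \(l\). They are thus in
the same box, and the claim follows.

\emph{Inserting shells.}
At each lattice point on the polygon, the polygon goes straight or turns through a right angle. For
each of these two types, fix a smooth embedded arc that replaces the polygon inside the centered
cube of side \(1/2\). Choose it to agree with the polygon near the boundary of this cube and to
thread one shell inside it. For \(n\ge4\), such an arc was constructed above. For \(n=2\), round the
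corner and center a small annulus on a straight part. Let \(\varrho\) be arclength near and outside
the boundaries of the cubes.

Twist every copy with \(\Lambda=1\) and \(k=K^{n-1}\). Each lattice step then takes time
\(\asymp K^{n-1}\), and the derivatives are bounded. Two points at distance less than \(1/4\) lie on
a single model arc, prolonged along its two edges up to the neighboring cubes. Lemma~\ref{lem:twist}
gives the first inequality in \eqref{eq:multi}. The claim with \(l=\lceil D\rceil+1\) gives the
second.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}]
We first show that
\begin{equation}
\Risk_{L,m}(s)\lesssim\frac1{sL^2}+\frac{\log^{n-1}(2+s)}{s^n}.
\label{eq:onescale}
\end{equation}
Let \(L'\) be the smaller of \(L\) and \(\lfloor(c_3s/\log(2+s))^{(n-1)/2}\rfloor\). If \(L'\)
exceeds a large constant, apply Proposition~\ref{prop:eff}(a) at aperture \(L'\), with \(\eta\)
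fixed when \(m=2\). That response is also feasible at aperture \(L\). For small \(c_3\),
\eqref{eq:upper} bounds its risk by \(O(1/(sL'^2)+s^{-n})\), which gives \eqref{eq:onescale}.

If \(L'\) is bounded, then \(L\) or \(s\) is bounded. Keeping the first \(m\) samples gives
\(\Delta\gtrsim|\omega-\omega'|\), and hence risk \(O(1/s)\). This also gives \eqref{eq:onescale}.

For large constants \(c_4,c_5\ge1\), put
\begin{equation}
K=\big\lceil c_4(2+s^{n/2}/L)^2\big\rceil,\qquad\Theta_0=c_5K\sqrt{\log K}.
\end{equation}
If \(\sqrt s<2\Theta_0\), then \(\log(2+s)\lesssim\log K\asymp\log(2+s^{n/2}/L)\), and
\eqref{eq:onescale} proves the theorem. Otherwise choose \(J\ge1\) so that
\(\Theta=\sqrt s\,2^{-J}\) lies in \([\Theta_0,2\Theta_0)\). The curve of Lemma~\ref{lem:multi} then
satisfies
\begin{equation}
\mathcal T\sqrt K\asymp s^{n/2}\Theta^{-n}K^{n-1/2}\lesssim s^{n/2}K^{-1/2}\le L/\sqrt{c_4},
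\end{equation}
with implied constants independent of \(c_4\) and \(c_5\).

Put \(\tau=\mathcal T\omega/2\pi\), and let \(f\) be a de la Vall\'ee Poussin mean of \(\gamma\) of
degree at most \(\lfloor(L-1)/2\rfloor\) in \(\omega\). The error \(f-\gamma\) is
\(O((\mathcal T/L)^2)\), and its \(\tau\)-derivative is \(O(\mathcal T/L)\). Its increments are
therefore \(O(c_4^{-1/2}\min\{|\tau-\tau'|,1/K\})\). For large \(c_4\), \eqref{eq:multi} shows that
they are at most half the increments of \(\gamma\).

Identify \(\R^n\) with \(\C^{m-1}\), and set \(h=c\,(1,2^{-J}f)\), with \(c\) so small that
\(\|h\|\le1\). This response is feasible. The affine chart is bi-Lipschitz on bounded sets, so
\(\Delta\gtrsim2^{-J}D\). By \eqref{eq:basic}, the true and estimated points of \(\gamma\) are at
distance
\begin{equation}
D\le c_6\|W\|/\Theta,
\end{equation}
where \(c_6\) does not depend on \(c_4\) or \(c_5\). Take \(c_5\ge c_6\), so that \(D\le\|W\|\).

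Let \(\mathcal E\) be the event \(D\ge c/K\), with \(c\) small. Outside \(\mathcal E\), the first
inequality in \eqref{eq:multi} gives \(|\widehat\tau-\tau|\lesssim\|W\|/\Theta\). On \(\mathcal E\),
the second gives \(|\widehat\tau-\tau|\lesssim K^{n-1}2^{n\|W\|}\). The event \(\mathcal E\) implies
\(\|W\|\ge cc_5\sqrt{\log K}\). For large \(c_5\), its probability is thus \(O(K^{-4n-2})\). The
Cauchy--Schwarz inequality yields
\begin{equation}
\mathbb E|\widehat\tau-\tau|^2\lesssim\Theta^{-2}+K^{2n-2}K^{-2n-1}\lesssim\Theta^{-2}.
\end{equation}
Finally, \(\mathcal T\Theta\asymp s^{n/2}(K/\Theta)^{n-1}\asymp s^{n/2}(\log K)^{-(n-1)/2}\). The
frequency risk is therefore \(O(s^{-n}\log^{n-1}K)\), as required.
\end{proof}

\section{The Rank-Two Obstruction}

\begin{lemma}\label{lem:two}
Let \(m=2\), \(L\to\infty\), and \(s=s(L)\ge1\). If sketches \(C_L\) satisfy
\(\Risk(C_L,s)\le(1+o(1))/(sL^2)\), then \(s/(L^2\log L)\to\infty\).
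\end{lemma}

\begin{proof}
Corollary~\ref{cor:thr} gives \(s\to\infty\). Let \(h=e^{-i\mu\omega}C_La_L\). Taking
\(w=s^{-1/4}/\mu\) in \eqref{eq:localvt} gives
\begin{equation}
\int\varpi_w(\omega-\omega_0)\|h'+i\lambda h\|^2d\omega\ge(2-o(1))\mu^2,
\label{eq:everywhere}
\end{equation}
uniformly in real \(\omega_0\) and \(\lambda\). In particular,
\(\langle\|h'\|^2\rangle\ge(2-o(1))\mu^2\). The frequencies of \(h\) lie in \([-\mu,\mu]\), so
Parseval's identity gives
\begin{equation}
\big\langle\|h+h''/\mu^2\|^2\big\rangle\le2-\langle\|h'\|^2\rangle/\mu^2=o(1).
\label{eq:ode}
\end{equation}

Consider the windows \(H(t)=h(\omega_0+t/\mu)\), \(0\le t\le2\pi\). Integrating
\eqref{eq:everywhere} over the interior of a window shows that the mean of \(\|H'\|^2\) is at least
\(2-o(1)\) on every window. Its average over \(\omega_0\) is at most \(2\). By Markov's inequality
and \eqref{eq:ode}, all \(\omega_0\) outside a set of measure \(o(1)\) give \emph{good} windows.
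These are windows on which the mean of \(\|H'\|^2\) is \(2+o(1)\) and \(\|H''+H\|_{L^2}=o(1)\), with
uniform error terms.

By variation of constants, a good window is within \(o(1)\) in \(C^1\) of \(xe^{it}+ye^{-it}\), with
\(\|x\|^2+\|y\|^2=2+o(1)\). Let \((x,y)\) now denote any limit along a sequence of good windows.
Since \(w\mu\to0\), \eqref{eq:everywhere} implies
\begin{equation}
\|(1+\lambda)xe^{it}-(1-\lambda)ye^{-it}\|^2\ge2
\end{equation}
for all \(0<t<2\pi\) and all real \(\lambda\). The case \(\lambda=0\) forces \(x\perp y\). The
first-order term in \(\lambda\) then forces \(\|x\|=\|y\|=1\). Thus every good window is uniformly
\(C^1\)-close to a twice-traversed great circle of the sphere \(\CP^1\). It also lies in
\(\mathcal G\) for large \(L\).

Choose \(\gtrsim L\) good windows at mutual frequency distance at least \(1/\mu\). By
\eqref{eq:necessary} and the assumed risk, their projective images are separated by
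\begin{equation}
\delta\asymp\sqrt{\log s/s}\longrightarrow0.
\end{equation}
Distinct great circles cross transversally, and such crossings persist under small \(C^1\)
perturbations. The chosen images are disjoint. By compactness, they must all lie within \(o(1)\) of
one great circle.

Their \(\delta/2\)-neighborhoods are disjoint, each has area \(\gtrsim\delta\), and all lie in a band
of area \(o(1)\). Hence \(L\delta\to0\), that is, \(s/(L^2\log s)\to\infty\). This implies the claim
and completes the proof of Theorem~\ref{thm:sharp}.
\end{proof}

\end{document}
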